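\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\bu}{\vect u}
\newcommand{\bv}{\vect v}
\newcommand{\bw}{\vect w}
\newcommand{\bz}{\vect z}
\newcommand{\f}{\vect f}
\newcommand{\n}{\mathbf n}
\newcommand{\m}{\mathbf m}
\newcommand{\bt}{\mathbf t}
\newcommand{\eps}{\vect\varepsilon}
\newcommand{\sig}{\vect\sigma}
\newcommand{\bPhi}{\vect\Phi}
\newcommand{\tv}{\tilde{\vect v}}
\newcommand{\ov}{\bar{\vect v}_e}
\newcommand{\hv}{\hat{\vect v}}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\Fh}{\mathcal E_h^o}
\newcommand{\Vh}{\vect V_h}
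\newcommand{\E}{\mathsf E}
\newcommand{\cS}{\mathcal S}
\newcommand{\jump}[1]{[\![#1]\!]}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A friction law for DG for Stokes]{A mesh-dependent friction law for a
discontinuous Galerkin method for the Stokes problem with slip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $H(\dv)$-conforming discontinuous Galerkin method for the
free-slip Stokes problem on a polygon or polyhedron inscribed in a smooth
domain. The facets are shape-regular of size $H$, the mesh is quasi-uniform
or mildly graded with smallest size $h\le H$, and a zero-order term is
included if the domain is rotationally symmetric. We prove that, up to an
$L^2$ error $O(H)$ uniform in $h$, the method solves a problem with an
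explicit Navier friction on the smooth domain. For equally spaced vertices
on a plane curve of curvature $\kappa$, the friction coefficient is
$2\kappa\tanh\big(\kappa H\log(H/h)/\pi\big)$. As $H\to0$, the discrete
solution operator approaches the free-slip operator of the smooth domain
exactly when $H\log(H/h)\to0$, and that of the polytope exactly when
$H\log(H/h)\to\infty$. A penalty on the corners or edges removes the latter
restriction.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the approximation of the Stokes problem with
free slip in a smooth bounded domain $\Omega\subset\R^d$, $d=2,3$, with
boundary $\Gamma$:
\begin{equation}\label{stokes}
\left\{\begin{aligned}
\eta\bu-\dv(2\eps(\bu))+\nabla p&=\f, &\quad \dv\bu&=0 &&\text{in }\Omega,\\
\bu\cdot\n&=0, & P\,\eps(\bu)\n&=0 &&\text{on }\Gamma .
\end{aligned}\right.
\end{equation}
Here $\eps(\bu)$ is the symmetric gradient, $P=I-\n\otimes\n$ is the
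tangential projection, and the viscosity is scaled to one. The constant
$\eta\ge0$ is required to be positive if $\Omega$ is rotationally symmetric,
that is, if some nonzero rigid motion is tangent to $\Gamma$.

We consider the divergence-free discontinuous Galerkin (DG) methods of
\cite{CKS,WY}, in the version for slip conditions analyzed by Ayuso de Dios,
Brezzi, Marini, Xu and Zikatanov \cite{ABMXZ}. That analysis takes place on a
fixed polygon or polyhedron, on whose boundary the condition $\bu\cdot\n=0$
is imposed exactly. For a curved domain it is natural to inscribe a polytope
$\Omega_H$ with facets of size $H$, and then to refine the mesh to a size
$h\le H$ without moving the boundary. However, the free-slip solutions on
$\Omega_H$ need not converge to the one on $\Omega$. This is Babu\v ska's
paradox, found for simply supported plates in \cite{Bab} and discussed for
slip conditions in \cite{Ver}. Which of the two solutions does the method
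compute?

In general it computes neither. For shape-regular facets and quasi-uniform or
mildly graded meshes, we prove that the discrete velocity is within
$CH\|\f\|_0$, in $L^2$, of the solution on $\Omega$ with the friction law
\[
\bu\cdot\n=0,\qquad P\big(2\eps(\bu)\n+\beta\bu\big)=0\quad\text{on }\Gamma .
\]
The constant $C$ does not depend on $h$, and the tensor $\beta$ is an explicit
function of the dihedral angles and of $\log(H/h)$ (Theorem~\ref{main}).
For equally spaced vertices on a plane curve of curvature $\kappa$ one can take
\begin{equation}\label{law}
\beta=2\kappa\tanh\Big(\frac{\kappa H}{\pi}\log\frac Hh\Big).
\end{equation}
We draw three consequences, for the $L^2$ operator norm and $H\to0$
(Theorem~\ref{thresholds}). First, the method converges to \eqref{stokes} if
and only if $H\log(H/h)\to0$. Second, it approximates the problem on
$\Omega_H$, which is the problem it discretizes, if and only if
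$H\log(H/h)\to\infty$. This requires exponentially small elements. Third,
after adding an explicit penalty on the corners ($d=2$) or edges ($d=3$), the
method approximates the problem on $\Omega_H$ to order $H$ for every $h\le H$.
We also show that the discrete Korn constant of \cite{ABMXZ} is not uniform
over regular polygons, although the continuous one is.

The earlier analyses known to us treat the two ends of the range of $h$.
For the exact solutions on polygons, which correspond to $h=0$, Maz'ya and
Nazarov \cite{MN} obtained the limit of the plate problem by asymptotic
analysis. At the other end, where the boundary vertices of the mesh lie on
$\Gamma$, several plate discretizations are known to avoid the paradox; see
\cite{Ran,AW} and the recent work \cite{TWZ}. Closest to our question is the
paper of Bartels and Tscherner \cite{BT}. They prove, for plates on convex
plane domains and meshes of this kind, that DG methods converge to the right
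solution, while $\Gamma$-convergence fails for fully conforming methods.
Since a DG method also converges on each fixed polygon, a transition must
occur as $h/H$ decreases. To our knowledge, neither its location nor the
intermediate problems had been determined, in two or three dimensions.

That perturbations of a slip wall can produce friction is known from
\cite{BFN}. The exponential scale recalls the critical size of holes in
Cioranescu and Murat \cite{CM}, and our proof follows their use of explicit
correctors. Here the mesh plays the role of the holes. A nearly flat wedge
carries two Stokes flows, of homogeneity $\pm\mu$ with $\mu=O(H)$. The exact
solution selects the one of finite energy, whereas the DG method selects the
combination that exerts almost no force at distance $h$ from the corner. This
produces the hyperbolic tangent. The idea of curing a corner effect by a local
change of the bilinear form comes from energy-corrected finite elements
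\cite{ERW}.

We write $\|\cdot\|_{j,A}$ and $|\cdot|_{j,A}$ for the norm and seminorm of
$H^j(A)$, and $\av_A$ for the mean value over $A$. The symbols $\lesssim$ and
$\simeq$ hide constants that may depend on $\Omega$, $\eta$, the polynomial
degree, the penalty parameter and the constants in our assumptions, but never
on $H$, $h$ or $\f$. We always assume $H\le H_0$, with $H_0$ small in terms of
the same data. Loads belong to $\vect L^2(\R^d)$. Solution operators are
regarded, through extension by zero, as self-adjoint operators on this space,
and $\|\cdot\|$ is their operator norm.

\section{Continuous problem}

Let $\Omega$ be bounded and connected, with $C^\infty$ boundary, and put
\[
\vect Z=\{\bv\in\vect H^1(\Omega):\dv\bv=0,\ \bv\cdot\n=0\},\qquad
a(\bu,\bv)=2(\eps(\bu),\eps(\bv))_\Omega+\eta(\bu,\bv)_\Omega .
\]
Korn's second inequality, compactness and the assumption on $\eta$ give
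\begin{equation}\label{korn}
\|\bv\|_{1,\Omega}^2\lesssim a(\bv,\bv)+\|\bv\cdot\n\|_{0,\Gamma}^2
\qquad\forall\,\bv\in\vect H^1(\Omega).
\end{equation}
A \emph{friction} is a bounded field $\beta$ of symmetric positive
semidefinite matrices on $\Gamma$. We define $S(\beta)\f=\bu$ by the problem:
\emph{find $\bu\in\vect Z$ such that}
\begin{equation}\label{fric}
a(\bu,\bv)+\int_\Gamma\beta\bu\cdot\bv=(\f,\bv)_\Omega
\qquad\forall\,\bv\in\vect Z .
\end{equation}
Thus $S(0)$ solves \eqref{stokes}. We denote by $p$ the pressure with mean
zero and by $\sig=2\eps(\bu)-pI$ the stress. Our frictions may oscillate on
the scale $H$, and the next lemma gives the regularity that remains.

\begin{lemma}\label{reg}
If $\|\beta\|_\infty+H\|\nabla\beta\|_\infty\lesssim1$, then
\[
\|\bu\|_{1,\Omega}+\|\nabla\bu\|_{0,\Gamma}+\|p\|_{0,\Gamma}
+H^{1/2}\big(\|\bu\|_{2,\Omega}+\|p\|_{1,\Omega}\big)\lesssim\|\f\|_0 .
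\]
\end{lemma}

\begin{proof}
The first term is bounded by \eqref{korn}. We use the following regularity
theorem \cite{BdV}: a weak Stokes solution with $\bu\cdot\n=0$ and tangential
traction $P\sig\n=\vect\gamma$ satisfies
$\|\bu\|_2+\|p\|_1\lesssim\|\f\|_0+\|\vect\gamma\|_{1/2,\Gamma}+\|\bu\|_1$.
In our case $\vect\gamma=-P\beta\bu$. Multiplication by $P\beta$ has norm
$O(1)$ on $L^2(\Gamma)$ and $O(H^{-1})$ on $H^1(\Gamma)$, hence $O(H^{-1/2})$
on $H^{1/2}(\Gamma)$. This bounds the last term.

For the traces, split the solution into the parts due to $\f$ and to
$\vect\gamma$. The first is $O(\|\f\|_0)$ in $H^2\times H^1$. For the second,
the map $\vect\gamma\mapsto(\bu|_\Gamma,\sig\n)$ is bounded from $H^{-1/2}$ to
$H^{1/2}\times H^{-1/2}$ and from $H^{1/2}$ to $H^{3/2}\times H^{1/2}$. By
interpolation it is bounded from $L^2$ to $H^1\times L^2$. On $\Gamma$, the
tangential derivatives of $\bu$, the vector $\sig\n$ and the equation
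$\dv\bu=0$ determine $\nabla\bu$ and $p$ pointwise. Since
$\|\vect\gamma\|_{0,\Gamma}\lesssim\|\f\|_0$, the lemma follows.
\end{proof}

We shall also need to know how the solution depends on the friction.

\begin{lemma}\label{dep}
For any frictions $\beta,\beta'$ we have
$\|S(\beta)-S(\beta')\|\lesssim\|P(\beta-\beta')P\|_\infty$, and
$\beta\le\beta'$ implies $S(\beta)\ge S(\beta')$. Moreover, if
$\|\beta\|_\infty\lesssim m\le1$ and $\int_\Gamma\tr(P\beta P)\gtrsim m$, then
\[
\|S((1-\epsilon)\beta)-S(\beta)\|\gtrsim\epsilon m\qquad(0\le\epsilon\le1).
\]
\end{lemma}

\begin{proof}
Define $K$ on $\vect Z$ by $a(K\bu,\bv)=\int_\Gamma\beta\bu\cdot\bv$. It is
self-adjoint and nonnegative for the inner product $a$, and
\[
(\f,S(\beta)\f)=a\big((I+K)^{-1}S(0)\f,S(0)\f\big).
\]
This gives the first two statements. Under the last hypothesis
$K\lesssim I$, and therefore
$(I+(1-\epsilon)K)^{-1}-(I+K)^{-1}\gtrsim\epsilon K$. It remains to find $\f$
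of bounded norm with $\int_\Gamma\beta S(0)\f\cdot S(0)\f\gtrsim m$.

The range of $S(0)$ is dense in $\vect Z$, and every smooth tangential field
is the trace of an element of $\vect Z$. So for any $\delta_0>0$ there are
$\f_1,\dots,\f_d$, independent of $\beta$, such that $S(0)\f_i$ is within
$\delta_0$ of the $i$-th column of $P$ in $\vect L^2(\Gamma)$. Then
\[
\sum_i\int_\Gamma\beta S(0)\f_i\cdot S(0)\f_i
\ge\frac12\int_\Gamma\tr(P\beta P)-Cm\delta_0^2\gtrsim m
\]
once $\delta_0$ is fixed small enough.
\end{proof}

\section{Geometric setting and basic notations}

\subsection{Inscribed polytopes}
We make the following assumption.

\smallskip
\noindent\textbf{(G)} \emph{The boundary $\Gamma_H$ of $\Omega_H$ is a
conforming union of segments $(d=2)$ or shape-regular triangles $(d=3)$, called
facets, of diameter $\simeq H$ and with vertices on $\Gamma$. The
nearest-point projection maps $\Gamma_H$ homeomorphically onto $\Gamma$.}
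\smallskip

Then $\Gamma_H$ is a normal graph over $\Gamma$, of height $O(H^2)$ and slope
$O(H)$. Extending this displacement with a fixed cutoff, we obtain a
bi-Lipschitz map $X_H$ of $\R^d$ with $X_H(\Omega)=\Omega_H$ and
$|\nabla X_H-I|\lesssim H$. The normal $\n_H$ of $\Gamma_H$ satisfies
$|\n_H\circ X_H-\n|\lesssim H$. In particular, the trace and $H^1$-extension
constants of $\Omega_H$ are uniform. Integration along normals gives, for
$\phi\in H^1(\R^d)$ and small $\epsilon>0$,
\begin{equation}\label{strip}
\|\phi\|_{0,\{\dist(\cdot,\Gamma)<\epsilon\}}
\lesssim\epsilon^{1/2}\|\phi\|_{0,\Gamma}+\epsilon|\phi|_1,\qquad
\|\phi\circ X_H-\phi\|_{0,\Gamma}\lesssim H|\phi|_1 .
\end{equation}
We denote by $S_H$ the solution operator of the free-slip problem
\eqref{stokes} posed on $\Omega_H$.

A \emph{ridge} $e$ is a vertex of $\Gamma_H$ if $d=2$ and an edge of
$\Gamma_H$ if $d=3$. For $d=2$ we set $|e|=1$ and read $\int_e$ as evaluation
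at $e$, so that $|e|\simeq H^{d-2}$ in both cases. The interior angle at $e$
is $\pi-\theta_e$, where $|\theta_e|\lesssim H$ and $\theta_e$ may have either
sign. Let $\bt_e$ be a unit tangent to $e$ (zero if $d=2$), and let $\m_e$ be
a unit vector orthogonal to $\bt_e$ and to the sum of the normals of the two
facets at $e$. Thus $\m_e$ points along the wall and across the ridge. Finally,
$\Sigma$ is the union of the ridges and $r(x)=\dist(x,\Sigma)$.

\subsection{Meshes and discrete spaces}
Our assumption on the mesh is the following.

\smallskip
\noindent\textbf{(M)} \emph{$\Th$ is a conforming shape-regular simplicial
mesh of $\Omega_H$, each facet is a union of mesh faces, and for some
$0<h\le H$ the diameters of the elements satisfy}
\[
h\lesssim h_T\lesssim h+H\min\{H,\dist(T,\Sigma)\}.
\]

This includes quasi-uniform meshes of size $h$ and allows mild grading towards
the ridges. We put
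\[
L=\log(H/h),\qquad \bar h=\max_Th_T\lesssim h+H^2 .
\]
Let $\omega_T$ be the union of the elements touching $T$. By (M), the function
$r+h$ is comparable to a constant on $\omega_T$.

Let $\Vh$ be one of the spaces $\mathbf{RT}_k$, $\mathbf{BDM}_k$,
$\mathbf{BDFM}_{k+1}$, $k\ge1$, with zero normal trace on $\Gamma_H$, and let
$Q_h=\dv\Vh$. The canonical interpolant $I_h$ is defined elementwise on
$\vect W^{1,1}$ and reproduces linear fields. It maps fields tangent to
$\Gamma_H$ into $\Vh$, and $\dv I_h\bw$ is an elementwise $L^2$-projection of
$\dv\bw$; see \cite{BBF}.

On the set $\Fh$ of interior faces we use the average $\{\cdot\}$ and the
symmetric jump $\jump{\bv}=\bv^1\odot\n^1+\bv^2\odot\n^2$, where $\odot$ is the
symmetrized tensor product. We write $|\cdot|_{1,h}$ for the broken $H^1$
seminorm and $|\bv|_*^2=\sum_{E\in\Fh}h_E^{-1}\|\jump{\bv}\|_{0,E}^2$.

For a piecewise polynomial $\bv$ of bounded degree we set
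\[
D\bv|_T=h_T^{-1}\osc_{\omega_T}\bv,\qquad
\|\bv\|_h^2=\|D\bv\|_0^2+\|\bv\|_0^2 .
\]
By scaling, $\|D\bv\|_0\simeq|\bv|_{1,h}+|\bv|_*$. Let $\tv$ be the continuous
piecewise linear field whose value at each mesh vertex is the mean of $\bv$
over the adjacent elements, extended boundedly to $\vect H^1(\R^d)$. Then
\begin{equation}\label{tilde}
|\nabla\bv|+|\nabla\tv|+h_T^{-1}|\bv-\tv|\lesssim D\bv\quad\text{on }T,
\qquad\|\tv\|_{1,\R^d}\lesssim\|\bv\|_h .
\end{equation}
Scaling and the Poincar\'e inequality also give, for $\bw\in\vect W^{1,1}(\Omega_H)$,
\begin{equation}\label{interp}
|I_h\bw|\lesssim\av_T\big(|\bw|+h_T|\nabla\bw|\big),\qquad
DI_h\bw\lesssim\av_{\omega_T}|\nabla\bw|\qquad\text{on }T .
\end{equation}

\section{The discontinuous Galerkin method and its friction law}

We introduce the bilinear forms
\begin{align*}
a_h(\bu,\bv)&=2\Big[(\eps(\bu),\eps(\bv))_{\Th}
-\langle\{\eps(\bu)\},\jump{\bv}\rangle_{\Fh}
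-\langle\jump{\bu},\{\eps(\bv)\}\rangle_{\Fh}\Big]\\
&\quad+2\alpha\sum_{E\in\Fh}h_E^{-1}\langle\jump{\bu},\jump{\bv}\rangle_E
+\eta(\bu,\bv)_{\Omega_H},\\
j_h(\bu,\bv)&=2\sum_e|\theta_e|\int_e(\bu\cdot\m_e)(\bv\cdot\m_e).
\end{align*}
The parameter $\alpha$ is fixed and large enough in terms of the shape
regularity and of $k$. Values on a ridge are averaged over the adjacent
elements. For $s\in\{0,1\}$ put $A_h=a_h+sj_h$. The discrete problem is:
\emph{find $(\bu_h,p_h)\in\Vh\times Q_h$ such that, for all
$(\bv,q)\in\Vh\times Q_h$,}
\begin{equation}\label{dg}
\mathcal B(\bu_h,p_h;\bv,q):=A_h(\bu_h,\bv)-(p_h,\dv\bv)-(q,\dv\bu_h)
=(\f,\bv)_{\Omega_H}.
\end{equation}
For $s=0$ this is the method of \cite{ABMXZ} (where $\eta=0$), and we write
$\bu_h=S_h\f$. For $s=1$ it is the method with ridge penalty, and we write
$\bu_h=S_h^+\f$. We first check that stability is uniform in $H$.

\begin{lemma}\label{stab}
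The form $\mathcal B$ is bounded and inf-sup stable on $\Vh\times Q_h$,
uniformly in $H$ and $h$, for the norm
$(\|\bv\|_h^2+sj_h(\bv,\bv))^{1/2}+\|q\|_0$.
\end{lemma}

\begin{proof}
By the usual trace and inverse inequalities, $a_h$ is bounded and
\[
a_h(\bv,\bv)\gtrsim\|\eps(\bv)\|_{0,\Th}^2+|\bv|_*^2+\eta\|\bv\|_0^2 .
\]
Averaging $\bv\in\Vh$ at Lagrange nodes \cite{KP} gives a continuous field
$\check\bv$ with
$|\bv-\check\bv|_{1,h}+\|h_T^{-1}(\bv-\check\bv)\|_0\lesssim|\bv|_*$.
Hence $\|\check\bv\cdot\n_H\|_{0,\Gamma_H}\lesssim|\bv|_*$. We apply
\eqref{korn} to $\check\bv\circ X_H$ and absorb the terms of size
$H\|\check\bv\|_1$. This yields $a_h(\bv,\bv)\gtrsim\|\bv\|_h^2$.

Next, transport by $X_H$ a bounded right inverse of
$\dv:\vect H_0^1(\Omega)\to L_0^2(\Omega)$. We get a right inverse on
$\Omega_H$ up to an operator of norm $O(H)$, which a Neumann series removes.
So each $q\in Q_h$ equals $\dv\bw=\dv I_h\bw$ for some
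$\bw\in\vect H^1_0(\Omega_H)$ with $\|\bw\|_1\lesssim\|q\|_0$. By
\eqref{interp}, $\|I_h\bw\|_h\lesssim\|q\|_0$. If $T$ touches $\Gamma_H$, the
Friedrichs inequality gives $|I_h\bw|\lesssim h_T\av_{\omega_T}|\nabla\bw|$ on
$T$, so that $j_h(I_h\bw,I_h\bw)\lesssim H\|q\|_0^2$. Brezzi's theorem
\cite{BBF} now applies.
\end{proof}

To define the friction, we spread each ridge over a neighboring piece of
$\Gamma$. Choose any functions $k_e\ge0$ on $\Gamma$, supported within distance
$O(H)$ of $e$, with $\int_\Gamma k_e=1$ and $k_e+H|\nabla k_e|\lesssim H^{1-d}$.
We set
\begin{equation}\label{beta}
\begin{aligned}
\beta_L&=\sum_e2\theta_e\tanh\Big(\frac{\theta_eL}{\pi}\Big)\,|e|\,k_e\,
\m_e\otimes\m_e,\\
\beta_\infty&=\sum_e2|\theta_e|\,|e|\,k_e\,\m_e\otimes\m_e .
\end{aligned}
\end{equation}
Both satisfy the hypothesis of Lemma~\ref{reg}. Our main result is proved in
Sections \ref{s:corr} and~\ref{s:err}.

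\begin{theorem}\label{main}
Let $\Omega\subset\R^d$, $d=2,3$, be a smooth bounded domain, with $\eta>0$ if
it is rotationally symmetric. Assume {\rm(G)}, {\rm(M)} and $H\le H_0$, and let
$L=\log(H/h)$. Then, with $C$ independent of $H$ and $h$,
\[
\|S_h-S(\beta_L)\|\le CH,\qquad\|S_h^+-S(\beta_\infty)\|\le CH .
\]
\end{theorem}

From it we can read off when each of the two free-slip problems is approximated.

\begin{theorem}\label{thresholds}
Under the assumptions of Theorem~\ref{main} there are $c,C>0$, independent of
$H$ and $h$, such that
\begin{alignat}{2}
c\min\{1,HL\}-CH&\le\|S_h-S(0)\|&&\le C\min\{1,HL\}+CH,\label{t1}\\
c\exp(-CHL)-CH&\le\|S_h-S_H\|&&\le C(1+HL)^{-1}+CH,\label{t2}
\end{alignat}
and $\|S_h^+-S_H\|\le CH$. In particular, as $H\to0$, we have
$\|S_h-S(0)\|\to0$ if and only if $HL\to0$, and $\|S_h-S_H\|\to0$ if and only
if $HL\to\infty$.
\end{theorem}

\begin{proof}
We first show that
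\begin{equation}\label{endpoint}
\|S_H-S(\beta_\infty)\|\lesssim H .
\end{equation}
Fix $H$ and refine $\Th$ uniformly $i$ times. Shape regularity is preserved
\cite{Bey}, and (M) holds with $2^{-i}h$ in place of $h$. Since
$\beta_L\to\beta_\infty$ uniformly, it is enough to check that
$\bu_h=S_h\f\to S_H\f$ as $i\to\infty$. The norms $\|\bu_h\|_h$ are bounded.
By \eqref{tilde}, along a subsequence $\tilde\bu_h\rightharpoonup\bu^\circ$ in
$\vect H^1$ and $\bu_h\to\bu^\circ$ in $\vect L^2$, and $\bu^\circ$ is
divergence-free and tangent to $\Gamma_H$. For $\bw$ smooth up to the boundary,
integration by parts and \eqref{tilde} give
\[
a_h(\bu_h,I_h\bw)\to2(\eps(\bu^\circ),\eps(\bw))_{\Omega_H}
+\eta(\bu^\circ,\bw)_{\Omega_H}.
\]
By \eqref{interp} and density this holds for all $\bw\in\vect H^1(\Omega_H)$.
If $\bw$ is divergence-free and tangential, so is $I_h\bw$. Hence
$\bu^\circ=S_H\f$. This proves \eqref{endpoint}, and with it the bound for $S_h^+$.

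Next, the divergence theorem on a facet $F$, with outer conormal $\vect\nu_F$,
gives $(d-1)|F|=\int_{\partial F}x\cdot\vect\nu_F$. The sum of the two
conormals at $e$ has length at most $|\theta_e|$. Summing over $F$, we obtain
$\sum_e|\theta_e||e|\gtrsim1$. As $\sum_e|e|\lesssim H^{-1}$, at least half of
this sum comes from ridges with $|\theta_e|\gtrsim H$. Therefore, for
$0\le L\le\infty$,
\begin{equation}\label{size}
\|\beta_L\|_\infty\simeq\int_\Gamma\tr(P\beta_LP)\simeq\min\{1,HL\}.
\end{equation}
Now \eqref{t1} follows from Theorem~\ref{main} and Lemma~\ref{dep} with
$\epsilon=1$. Finally, since $\exp(-2x)\le1-\tanh x\le2\exp(-2x)$ for $x\ge0$,
\[
\|\beta_\infty-\beta_L\|_\infty\lesssim(1+HL)^{-1},\qquad
\beta_L\le\big(1-\exp(-CHL)\big)\beta_\infty .
\]
These bounds, Lemma~\ref{dep}, Theorem~\ref{main} and \eqref{endpoint} give
\eqref{t2}.
\end{proof}

\begin{remark}
The order $H$ in the first estimate of Theorem~\ref{main} cannot be improved
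under these assumptions. Indeed, a quasi-uniform mesh of size $H$ satisfies
{\rm(M)} both with $h=H$ and with $h=H/2$, and
$\|S(\beta_0)-S(\beta_{\log2})\|\gtrsim H$ by \eqref{size} and Lemma~\ref{dep}.
\end{remark}

\section{Wedge flows and correctors}\label{s:corr}

We treat the two methods together. Let $\beta=\beta_L$ if $s=0$ and
$\beta=\beta_\infty$ if $s=1$, and write
$\beta=\sum_eb_e|e|k_e\,\m_e\otimes\m_e$, with $b_e$ read from \eqref{beta}.

\subsection{An exact flow in a wedge}
Fix a ridge $e$ and omit its index. In a plane normal to $e$ we use polar
coordinates $(r,\varphi)$, the wedge being $0<\varphi<\pi-\theta$. We choose
the sign of $\m$ so that it has polar angle $-\theta/2$. Put
\[
\lambda=\frac\pi{\pi-\theta},\qquad\mu=\lambda-1=\frac\theta\pi+O(\theta^2),
\qquad t=\log\frac rh,
\]
and
\[
U(t)=\frac{\cosh\mu t}{\cosh\mu L}\quad\text{if }s=0,\qquad
U(t)=\exp\big(|\mu|(t-L)\big)\quad\text{if }s=1 .
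\]
In both cases $U''=\mu^2U$, $U(L)=1$, $U'(0)=s|\mu|U(0)$ and $|U'|\le|\mu|U$.
Moreover
\begin{equation}\label{U}
\begin{aligned}
U(t)&\le\min\big\{1,\,2\exp(-|\mu|(L-t))\big\}&&(0\le t\le L),\\
|U-1|&\le(H/r)^{|\mu|}-1\lesssim H(H/r)^{1/10}&&(0<r\le H).
\end{aligned}
\end{equation}
We define a velocity and a pressure, both constant along $e$, by
\[
\bw=\lambda U\cos\lambda\varphi\;\vect e_r-(U+U')\sin\lambda\varphi\;\vect e_\varphi,
\qquad q=-\frac2r(U'-\mu U)\cos\lambda\varphi .
\]
We set $\sig_e=2\eps(\bw)-qI$ and $b_e^0=2s|\theta|U(0)$.

\begin{lemma}\label{wedge}
In the wedge, $\dv\bw=0$ and $\dv\sig_e=0$. On its two sides $\bw$ is
tangential and $\sig_e\n_H$ is normal. Furthermore
\begin{equation}\label{wb}
|\bw-U\m|+r|\nabla\bw|+r^2|\nabla^2\bw|+r|q|\lesssim|\mu|U .
\end{equation}
The force through the arc of radius $r$ is
$\int_0^{\pi-\theta}\sig_e\vect e_r\,r\,d\varphi=\mathcal F(t)\m$, where
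\begin{equation}\label{force}
\begin{aligned}
|\mathcal F(t)-b_e|&\lesssim H^2(1+L-t)&&(0\le t\le L),\\
|\mathcal F(t)-b_e^0|&\lesssim\mu^2U(0)&&(0\le t\le\log2).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
If $\theta=0$, then $\bw=\m$ and $\sig_e=0$, so assume $\theta\neq0$. The field
$\bw$ is the curl of $\psi=rU\sin\lambda\varphi$, and
$\Delta\psi=2r^{-1}(U'-\mu U)\sin\lambda\varphi$. Since $U'-\mu U$ is a
multiple of $r^{-\mu}$, we find $\Delta\bw=\nabla q$. Direct differentiation gives
\[
(\sig_e)_{rr}=\frac2r\big((\lambda+1)U'-\mu U\big)\cos\lambda\varphi,\qquad
(\sig_e)_{r\varphi}=-\frac2r\,\mu\lambda U\sin\lambda\varphi .
\]
The boundary conditions hold because $\sin\lambda\varphi$ vanishes on both
sides. In complex notation,
\[
\bw=U\mathrm e^{-i\mu\varphi}
+\mathrm e^{i\varphi}\big(\mu U\cos\lambda\varphi-iU'\sin\lambda\varphi\big),
\]
which gives \eqref{wb}.

By symmetry, the force has no component along the bisector. We have
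$\vect e_r\cdot\m=\cos(\varphi+\theta/2)$ and
$\vect e_\varphi\cdot\m=-\sin(\varphi+\theta/2)$, and
\[
\int_0^{\pi-\theta}\cos\lambda\varphi\,\cos(\varphi+\tfrac\theta2)\,d\varphi
=\frac1\lambda\int_0^{\pi-\theta}\sin\lambda\varphi\,\sin(\varphi+\tfrac\theta2)\,d\varphi
=\frac{2\sin(\theta/2)}{\lambda^2-1}.
\]
Hence
\[
\mathcal F=\frac{4\sin(\theta/2)}{\mu}\,(U'+\mu^2U)=2\pi U'+O(\mu^2U),
\qquad|\mathcal F'|\lesssim\mu^2U .
\]
It follows that $\mathcal F(0)=b_e^0+O(\mu^2U(0))$. It also follows that
$\mathcal F(L)=b_e+O(H^2)$, because $x\mapsto x\tanh(Lx)$ is Lipschitz
uniformly in $L$. Integrating the bound for $\mathcal F'$ gives \eqref{force}.
\end{proof}

\subsection{Cutoff functions}
Let $\rho=H$ if $d=2$. If $d=3$, let $\rho(x)$ be the minimum of $H$ and the
distance from $x$ to the vertices of $\Gamma_H$. Fix a smooth nonincreasing
function $\xi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $r_e$
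be the radial coordinate at $e$ and, if $d=3$, let $y\in(0,|e|)$ be the
coordinate along $e$. We put
\[
R_e=\delta H\quad(d=2),\qquad R_e(y)=\delta\,\frac{y(|e|-y)}{|e|}\quad(d=3),
\qquad\chi_e=\xi(r_e/R_e),
\]
with $\chi_e=0$ for other values of $y$. By (G) we can fix $\delta$ so small
that $2R_e\le H$, that the sets $K_e=\{r_e<2R_e\}\cap\Omega_H$ are disjoint,
and that on $\{r_e<2R_e\}$ the polytope coincides with the wedge at $e$ and
$r=r_e$. On the support of $\nabla\chi_e$ we have $r\simeq\rho$.

For each facet $F$ we choose a function $\chi_F$, supported within distance
$H$ of $F$, which vanishes on the other facets and on every set
$\{r_e\le R_e\}$, and such that
\begin{equation}\label{pu}
\chi_F+\sum_{e\subset F}\chi_e=1\ \text{ on }F,\qquad
|\nabla^j\chi_F|+|\nabla^j\chi_e|\lesssim\rho^{-j}\quad(j=0,1,2).
\end{equation}
One can take $\chi_F=(1-\sum_e\chi_e)\,\xi(d_F/(\delta'\rho^*))$, where $d_F$
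and $\rho^*$ are regularized versions of $\dist(\cdot,F)$ and $\rho$, and
$\delta'\ll\delta$.

The stress will be cut off at distance $h$ as well, by the Lipschitz function
\[
\vartheta_e=\max\{0,\chi_e-\xi(r_e/h)\}.
\]
It vanishes for $r_e\le h$ and equals $\chi_e$ for $r_e\ge2h$. Let $e'$ be the
part of $e$ on which $R_e>h$. Then $\vartheta_e=\chi_e-\xi(r_e/h)$ in the cross
sections through $e'$, and $\vartheta_e=0$ in the others. In both dimensions,
\begin{equation}\label{ends}
|e\setminus e'|\lesssim(h/H)\,H^{d-2}.
\end{equation}

Let $x_e\in\Gamma$ be a vertex of $e$, and put $B_e=B(x_e,C_0H)$ and
$\omega_e=B_e\cap\Omega_H$. We take $C_0$ so large that $B_e$ contains the
supports of $k_e$, $\chi_e$ and $\chi_F$ for $F\supset e$, together with
several layers of elements around them. The balls $4B_e$ have bounded overlap.
After scaling, the patches $\omega_e$ are small Lipschitz perturbations of a
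half ball, so the trace and Sobolev--Poincar\'e inequalities hold on them with
uniform constants. We write
\[
\mathcal L=\bigcup_e\omega_e,\qquad
\|\phi\|_{[\ell]}=H^{-d/\ell}\|\phi\|_{L^\ell(\omega_e)},
\]
the ridge being clear from the context.

\subsection{The corrected solution}
From now on $\|\f\|_0=1$ and $\bu=S(\beta)\f$. We extend $\bu$ and $p$ to
$\R^d$ with a fixed Sobolev extension operator, and define
\[
N_e=H^{-d/2}\big(\|\bu\|_{1,4B_e}+\|p\|_{0,4B_e}+H|\bu|_{2,4B_e}\big).
\]
Lemma~\ref{reg} and \eqref{strip} give
\begin{equation}\label{N}
\sum_eH^{d-1}N_e^2\lesssim1,\qquad
\|\nabla\bu\|_{0,\Gamma_H}+\|\sig\|_{0,\Gamma_H}\lesssim1,\qquad
\|\sig\|_{0,\Omega\triangle\Omega_H}\lesssim H .
\end{equation}
With $c_e=\bu(x_e)\cdot\m_e$, and with $\bw_e,q_e$ the wedge flow at $e$, we set
\begin{gather*}
\bz=\sum_e\chi_e\big((\bu\cdot\bt_e)\bt_e+c_e\bw_e-\bu\big)
-\sum_F\chi_F(\bu\cdot\n_F)\n_F,\\
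\bPhi=\bu+\bz,\qquad\bPhi_h=I_h\bPhi,\qquad
\varpi=p+\sum_ec_e\vartheta_eq_e .
\end{gather*}
The corrector $\bz$ will be estimated in terms of the two majorants
\[
g_e=|\nabla\bu|+N_e(H/\rho)^{11/10},\qquad
M=\sum_e1_{K_e}\,|\mu_e|\,U_e/r .
\]

\begin{lemma}\label{point}
We have $\bPhi_h\in\Vh$. Write $\nabla\bz=\sum_ec_e\chi_e\nabla\bw_e+G$. Then,
on $2B_e\cap\Omega_H$,
\begin{equation}\label{pw}
|\bz|\lesssim HN_e(H/r)^{1/10},\qquad|G|+|\dv\bPhi|\lesssim g_e,\qquad
|\nabla G|\lesssim|\nabla^2\bu|+g_e/\rho .
\end{equation}
Moreover $\av_{\omega_T}M\lesssim H/(r+h)$ on each element $T$, and
\begin{equation}\label{ints}
\begin{gathered}
\|g_e\|_{[5/2]}\lesssim N_e,\qquad\|H/r\|_{[5/3]}\lesssim1,\\
\|M\|_{0,\omega_e\cap\{r>h\}}\lesssim H^{(d-1)/2},\qquad
\|Hh^{1/2}(r+h)^{-3/2}\|_{0,\omega_e}\lesssim H^{d/2}.
\end{gathered}
\end{equation}
The same integral bounds hold over $2B_e\cap\Omega_H$.
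\end{lemma}

\begin{proof}
The scaled Sobolev inequalities on $4B_e$ give
\[
\|\bu\|_{L^\infty(4B_e)}+H^{-d/6}\|\nabla\bu\|_{L^6(4B_e)}
+H^{-1}\osc_{4B_e}\bu\lesssim N_e .
\]
Since $\bu\cdot\n=0$ at the vertices of $\Gamma_H$, the fields
$(\bu\cdot\n_F)\n_F$ and $(\bu\cdot\bt_e)\bt_e+c_e\m_e-\bu$ are $O(HN_e)$.
The same is true for all ridges and facets whose cutoffs meet $2B_e$. The
derivatives of these fields are bounded by those of $\bu$. The remaining part
of $\bz$ is $\sum_ec_e\chi_e(\bw_e-\m_e)$, and
$|\bw_e-\m_e|\lesssim H(H/r)^{1/10}$ by \eqref{U} and \eqref{wb}. Now
\eqref{pw} follows from the product rule, \eqref{pu}, \eqref{wb} and
$\dv\bw_e=0$.

By \eqref{U} and $|U'|\le|\mu|U$ we have $M\lesssim(H/r)\max\{1,h/r\}^{1/10}$.
Together with (M), this bounds the mean values of $M$. It also shows that
$\bPhi\in\vect W^{1,1}(\Omega_H)$, since $\Sigma$ has codimension two. By
\eqref{pu} and Lemma~\ref{wedge}, $\bPhi\cdot\n_H=0$. Hence $\bPhi_h\in\Vh$.

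The first bound in \eqref{ints} holds because $\frac52\cdot\frac{11}{10}<3$,
and the second because $\frac53<2$. The third follows from
$\mu^2\int_0^LU^2\,dt\lesssim|\mu|$, and the fourth from
$\int_0^\infty h(r+h)^{-3}r\,dr\lesssim1$.
\end{proof}

\section{Error analysis}\label{s:err}

\subsection{A seminorm for test functions}
The residual of $(\bPhi_h,\varpi)$ is of order $H^{1/2}$ in the energy norm.
To reach order $H$ by duality, we measure test functions in a weaker seminorm,
in which the correctors are small. For a piecewise polynomial $\bv$ let
$\ov=\av_{\omega_e}\tv$ and
\begin{align*}
[\bv]_e&=H^{d/2}\|D\bv\|_{[5/3]}
+\big\|h^{1/2}(r+h)^{-1/2}D\bv\big\|_{0,\omega_e},\\
\|\bv\|_e&=H^{-1/2}\|\tv\|_{0,B_e}+|\tv|_{1,B_e}+\|D\bv\|_{0,\omega_e}.
\end{align*}
The local and global sizes that we allow for the residual are
\[
\E_e(\bv)=H^{d/2}[\bv]_e+H^{(d+1)/2}\|\bv\|_e,\qquad
\E(\bv)=H^{1/2}\Big(\sum_e[\bv]_e^2\Big)^{1/2}+H\|\bv\|_h .
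\]

\begin{lemma}\label{tools}
For every piecewise polynomial $\bv$ of bounded degree,
\begin{gather}
\sum_eN_e\E_e(\bv)+\bar h^{1/2}\|D\bv\|_{0,\mathcal L}
\lesssim\E(\bv)\lesssim H^{1/2}\|\bv\|_h,\label{sum}\\
H^d|\ov|+H^{d-1}\|\tv-\ov\|_{[15/4]}+\|\tv-\ov\|_{L^1(\Gamma_H\cap B_e)}
\lesssim\E_e(\bv),\label{loc1}\\
\int_{\omega_e}\Big(\frac{Hh}{(r+h)^2}+1_{\{r>h\}}\frac{h_TM}r\Big)D\bv
\lesssim\E_e(\bv),\qquad
\int_{\omega_e}g_e\,D\bv\lesssim N_e\E_e(\bv).\label{loc2}
\end{gather}
\end{lemma}

\begin{proof}
By H\"older's inequality and \eqref{strip},
$\sum_e([\bv]_e^2+\|\bv\|_e^2)\lesssim\|\bv\|_h^2$. We also have
$\bar h^{1/2}\lesssim h^{1/2}+H$ and
$h^{1/2}\|D\bv\|_{0,\omega_e}\lesssim H^{1/2}[\bv]_e$. With \eqref{N} this gives
\eqref{sum}. Estimate \eqref{loc1} follows from \eqref{tilde}, the embedding
$W^{1,5/3}\subset L^{15/4}$, and the Poincar\'e and trace inequalities on
$\omega_e$. For $r>h$, assumption (M) gives $h_TM/r\lesssim Hh/(r+h)^2+HM$.
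Hence \eqref{loc2} follows from \eqref{ints} and H\"older's inequality.
\end{proof}

\begin{lemma}\label{small}
We have
\[
\E(I_h\bu)+\E(I_h\bz)\lesssim H,\qquad\|I_h\bz\|_0\lesssim H^{3/2},\qquad
\|\dv\bPhi_h\|_{[5/2]}+\|\varpi\|_{[5/3]}\lesssim N_e .
\]
The functions $DI_h\bz$ and $\dv\bPhi_h$ vanish outside $\mathcal L$.
\end{lemma}

\begin{proof}
Let $T$ meet $\omega_e$. By \eqref{interp} and Lemma~\ref{point}, on $T$,
\[
DI_h\bu+DI_h\bz\lesssim\av_{\omega_T}(g_e+N_eM)
\lesssim\av_{\omega_T}g_e+\frac{N_eH}{r+h}.
\]
Taking these local means is bounded on every Lebesgue space. So the last
expression and \eqref{ints} give $[I_h\bu]_e+[I_h\bz]_e\lesssim H^{d/2}N_e$.
The middle expression gives $\|DI_h\bz\|_{0,\omega_e}\lesssim H^{(d-1)/2}N_e$;
here we use \eqref{ints} for the part of $M$ in $\{r>h\}$, while the means of
the remaining part are $O(H/h)$ and supported in $\{r\lesssim h\}$.
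In the same way, $\|I_h\bz\|_{0,\omega_e}\lesssim H^{1+d/2}N_e$. Summing with
\eqref{N}, and using $\|I_h\bu\|_h\lesssim1$, we obtain the first two bounds.
The third follows from \eqref{pw}, \eqref{ints} and
$|\varpi|\lesssim|p|+N_eH/r$. The last statement holds by the choice of $C_0$
and because $\dv\bu=0$ in $\Omega$.
\end{proof}

\subsection{The force exerted at a ridge}
For a symmetric tensor field $\vect\tau$ of class $H^1$ and a piecewise $H^1$
field $\bv$ we put
\begin{equation}\label{parts}
\cS(\vect\tau,\bv):=(\vect\tau,\eps(\bv))_{\Th}
-\langle\vect\tau,\jump{\bv}\rangle_{\Fh}
=-(\dv\vect\tau,\bv)_{\Omega_H}+\langle\vect\tau\n_H,\bv\rangle_{\Gamma_H}.
\end{equation}
At a point of $e'$, let $\hv$ be the mean of $\tv$ over the sector
$\{r_e<2h\}$ of the cross section through that point. On $e\setminus e'$ let
$\hv=\ov$.

For concentric discs in the plane, of radii comparable to $h$ and $H$,
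comparison of the means over dyadic discs gives the familiar inequality
\[
h^{-1}\|\phi\|_{0,B_{Ch}}\lesssim
H^{-1}\|\phi\|_{0,B_{CH}}+(1+L)^{1/2}|\phi|_{1,B_{CH}} .
\]
We apply it to $\tv$ in the cross sections of a cylinder around $e$ contained
in $B_e$. With an inverse inequality and \eqref{tilde}, this yields
\begin{equation}\label{log}
\|\hv\|_{0,e'}+\|\bv\|_{0,e}\lesssim(H^{-1/2}+L^{1/2})\|\bv\|_e .
\end{equation}
The growth in $L$ is compensated by the decay of $U(0)$. Indeed, by \eqref{U},
\begin{equation}\label{decay}
\mu^2U(0)\,(H^{-1/2}+L^{1/2})\lesssim H^{3/2}\qquad\text{for all }L\ge0 .
\end{equation}
The next lemma identifies the friction coefficient.

\begin{lemma}\label{ridge}
For all $\bv\in\Vh$,
\[
\Big|\cS(\vartheta_e\sig_e,\bv)-b_e|e|\,\m_e\cdot\ov
+b_e^0\int_e\m_e\cdot\hv\Big|\lesssim\E_e(\bv).
\]
\end{lemma}

\begin{proof}
We write $\approx$ for equality up to $O(\E_e(\bv))$. The boundary term in
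\eqref{parts} vanishes, because $\sig_e\n_H$ is normal and $\bv$ is tangential.
Hence $\cS(\vartheta_e\sig_e,\bv)=-(\sig_e\nabla\vartheta_e,\bv)$. Since
$|\sig_e\nabla\vartheta_e|\lesssim1_{\{r>h\}}M/r$, we may replace $\bv$ by
$\tv$, by \eqref{tilde} and \eqref{loc2}. If $K_e'$ is the union of the cross
sections of $K_e$ through $e'$, this gives
\[
\cS(\vartheta_e\sig_e,\bv)\approx
-\int_{K_e'}\sig_e\nabla\chi_e\cdot\tv
+\int_{K_e'}\sig_e\nabla\big(\xi(r/h)\big)\cdot\tv=:J_1+J_2 .
\]

In $J_1$ we have $|\sig_e\nabla\chi_e|\lesssim H\rho^{-2}$, and
$\|(H/\rho)^2\|_{[15/11]}\lesssim1$. By H\"older's inequality and \eqref{loc1}
we may replace $\tv$ by $\ov$. If $d=3$, the derivative of $\chi_e$ along $e$
then contributes nothing, because $\sig_e\bt_e=-q_e\bt_e$ has zero angular
mean. So the integral of $-\sig_e\nabla\chi_e$ over a cross section is a
weighted mean of $\mathcal F\m_e$ over $R_e<r<2R_e$. By \eqref{force} it equals
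\[
\big(b_e+O(H^2(1+\log(H/R_e)))\big)\m_e .
\]
Since $\int_e\log(H/R_e)\lesssim|e|$, the remainder contributes $O(H^d|\ov|)$.
By \eqref{loc1},
\[
J_1\approx b_e|e'|\,\m_e\cdot\ov .
\]

In $J_2$ the kernel is $O(Hh^{-2})$ and is supported in $\{h<r<2h\}$. By the
Poincar\'e inequality on the sectors, replacing $\tv$ by $\hv$ costs at most
$CHh^{-1}\int_{K_e\cap\{r<2h\}}D\bv$, which is covered by \eqref{loc2}. By
\eqref{force}, the integral of the kernel over a cross section is
$-(b_e^0+O(\mu^2U(0)))\m_e$. By \eqref{log} and \eqref{decay}, the remainder
contributes at most $CH^{3/2}|e|^{1/2}\|\bv\|_e\lesssim\E_e(\bv)$. Thus
\[
J_2\approx-b_e^0\int_{e'}\m_e\cdot\hv .
\]

What is left of the expression in the lemma is
$(b_e^0-b_e)|e\setminus e'|\,\m_e\cdot\ov$. For both values of $s$ we have
$|b_e-b_e^0|\lesssim H^2L$. As $Lh/H\le1$, this term is $O(H^d|\ov|)$ by
\eqref{ends}.
\end{proof}

For $s=0$ we have $b_e^0=0$. For $s=1$ the term containing $b_e^0$ is balanced
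by the ridge penalty. This is the content of the following proposition, whose
proof is in Appendix~\ref{app}.

\begin{proposition}\label{pen}
Let $s=1$. For all $\bv\in\Vh$,
\[
\Big|\,2|\theta_e|\int_e(\bPhi_h\cdot\m_e)(\bv\cdot\m_e)
-c_eb_e^0\int_e\m_e\cdot\hv\,\Big|\lesssim N_e\E_e(\bv).
\]
\end{proposition}

\subsection{Consistency}
We can now estimate the residual
\[
\mathcal R(\bv)=A_h(\bPhi_h,\bv)-(\varpi,\dv\bv)-(\f,\bv)_{\Omega_H}.
\]

\begin{lemma}\label{cons}
For all $\bv\in\Vh$ we have
$|\mathcal R(\bv)-a_h(I_h\bu-\bu,\bv)|\lesssim\E(\bv)$.
\end{lemma}

\begin{proof}
Let $\Theta=\sum_ec_e\vartheta_e\eps(\bw_e)$. The normal component of $\bv$ is
continuous, so $\cS(\phi I,\bv)=(\phi,\dv\bv)$ for scalar $\phi$. Hence the
quantity to be estimated is $R_1+R_2+R_3$, where
\begin{align*}
R_1&=\cS(\sig,\bv)+(\eta\bu-\f,\bv)_{\Omega_H}+\sum_ec_eb_e|e|\,\m_e\cdot\ov,\\
R_2&=a_h(I_h\bz,\bv)-2\cS(\Theta,\bv),\\
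R_3&=\sum_ec_e\big(\cS(\vartheta_e\sig_e,\bv)-b_e|e|\,\m_e\cdot\ov\big)
+sj_h(\bPhi_h,\bv).
\end{align*}
Since $|c_e|\lesssim N_e$, the bound for $R_3$ follows from Lemma~\ref{ridge},
Proposition~\ref{pen} and \eqref{sum}.

\smallskip
\emph{The term $R_1$.} Let $\mathcal G(\bv)$ be the sum of its first two terms.
The field $\dv\sig+\f-\eta\bu$ vanishes in $\Omega$, and its $L^2$ norm is
$O(H^{-1/2})$. Hence \eqref{parts}, \eqref{N}, \eqref{tilde} and \eqref{sum} give
\[
|\mathcal G(\bv-\tv)|\lesssim
\big(H^{-1/2}\bar h+\bar h^{1/2}\big)\|D\bv\|_{0,\mathcal L}\lesssim\E(\bv).
\]
Next, $\mathcal G(\tv)=\int_{\Omega_H}(\sig:\nabla\tv+(\eta\bu-\f)\cdot\tv)$.
By \eqref{N} and \eqref{strip}, replacing $\Omega_H$ by $\Omega$ costs
$O(H\|\bv\|_h)$. The integral over $\Omega$ equals $\int_\Gamma\sig\n\cdot\tv$.
The field $\sig\n+\beta\bu$ is normal to $\Gamma$ and bounded in
$\vect L^2(\Gamma)$, and
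\[
\|\tv\cdot\n\|_{0,\Gamma}\lesssim
\|(\tv-\bv)\cdot\n_H\|_{0,\Gamma_H}+H\|\tv\|_1\lesssim\E(\bv).
\]
Therefore, up to $O(\E(\bv))$, the functional $\mathcal G(\bv)$ equals
\[
-\int_\Gamma\beta\bu\cdot\tv
=-\sum_eb_e|e|\int_\Gamma k_e(\bu\cdot\m_e)(\tv\cdot\m_e).
\]
Here $b_e|e|k_e\lesssim1$. We replace $\bu\cdot\m_e$ by $c_e$, from which it
differs by $O(HN_e)$, and then $\tv$ by $\tv\circ X_H$. By \eqref{N} and
\eqref{strip}, each step costs $O(H\|\bv\|_h)$. Finally we replace
$\tv\circ X_H$ by $\ov$, which by \eqref{loc1} costs $O(\sum_eN_e\E_e(\bv))$.
As $\int_\Gamma k_e=1$, the result cancels the last term of $R_1$.

\smallskip
\emph{The term $R_2$.} Since $\jump{I_h\bz}=\jump{I_h\bz-\bz}$, the definition
of $a_h$ gives
\[
|R_2|\lesssim\sum_T\epsilon_T\,D\bv|_T+\|I_h\bz\|_0\|\bv\|_0,
\]
where
\[
\epsilon_T=\|\eps(I_h\bz)-\Theta\|_{L^1(T)}
+h_T\|\eps(I_h\bz)-\Theta\|_{L^1(\partial T)}+\|I_h\bz-\bz\|_{L^1(\partial T)}.
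\]
If $\epsilon_T\ne0$, then $T$ is contained in some $\omega_e$. Suppose first
that $\dist(T,\Sigma)\le2h$. Then $h_T\simeq h$, and stability of $I_h$ and
Lemma~\ref{point} give
\[
\epsilon_T\lesssim\|\nabla\bz\|_{L^1(T)}+|T|\,\|\Theta\|_{L^\infty(T)}
\lesssim\int_T\Big(g_e+N_e\frac{Hh}{(r+h)^2}\Big).
\]
Otherwise $\eps(\bz)-\Theta$ is the symmetric part of $G$ on $T$, and
$h_T\lesssim\rho$ there. Since $I_h$ reproduces linear fields, \eqref{wb} and
\eqref{pw} give
\[
\epsilon_T\lesssim\int_T\big(h_T|\nabla^2\bz|+|G|+h_T|\nabla G|\big)
\lesssim\int_T\Big(g_e+N_e\frac{h_TM}r+h_T|\nabla^2\bu|\Big).
\]
The terms with $\nabla^2\bu$ contribute at most
$C\bar hH^{-1/2}\|D\bv\|_{0,\mathcal L}\lesssim\E(\bv)$. The others are covered
by \eqref{loc2}, \eqref{sum} and Lemma~\ref{small}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Standard interpolation estimates and Lemma~\ref{reg} give, for piecewise
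polynomial $\bv$,
\begin{equation}\label{std}
|a_h(I_h\bu-\bu,\bv)|\lesssim\bar h\,|\bu|_2\|\bv\|_h\lesssim\bar h^{1/2}\|\bv\|_h .
\end{equation}
Let $\varpi_h$ be the $L^2$-projection of $\varpi$ onto $Q_h$, and put
$Y=(\bPhi_h,\varpi_h)$ and $Y_h=(\bu_h,p_h)$. Then
\begin{equation}\label{erreq}
\mathcal B(Y-Y_h;\bv,q)=\mathcal R(\bv)-(q,\dv\bPhi_h).
\end{equation}
By Lemma~\ref{cons}, \eqref{sum} and \eqref{std},
$|\mathcal R(\bv)|\lesssim H^{1/2}\|\bv\|_h$. By Lemma~\ref{small} and
\eqref{N}, $\|\dv\bPhi_h\|_0\lesssim H^{1/2}$. Hence $Y-Y_h$ is $O(H^{1/2})$ in
the norm of Lemma~\ref{stab}.

Now let $\f^*$ be a second load of norm one, and mark with a star the objects
built from it. Since $\mathcal B$ is symmetric and bounded, \eqref{erreq} gives
\begin{align*}
(\f^*,\bPhi_h-\bu_h)_{\Omega_H}
&=\mathcal B(Y-Y_h;Y^*)-\mathcal B(Y-Y_h;Y^*-Y_h^*)\\
&=\mathcal R(\bPhi_h^*)-(\varpi^*,\dv\bPhi_h)+O(H).
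\end{align*}
By Lemma~\ref{small} and \eqref{N},
$|(\varpi^*,\dv\bPhi_h)|\lesssim\sum_eH^dN_e^*N_e\lesssim H$. Put
$\vect\zeta=I_h\bu-\bu$. By Lemmas \ref{cons} and~\ref{small},
\[
\mathcal R(\bPhi_h^*)=a_h(\vect\zeta,I_h\bz^*)+a_h(\vect\zeta,\vect\zeta^*)
+a_h(\vect\zeta,\bu^*)+O(H).
\]
The first term is $O(H)$ by \eqref{std}, \eqref{sum} and Lemma~\ref{small}.
The second is at most $CH^2|\bu|_2|\bu^*|_2\lesssim H$. The third equals
$2\cS(\eps(\bu^*),\vect\zeta)+\eta(\bu^*,\vect\zeta)$. By \eqref{parts} and
\eqref{N} it is bounded by a multiple of
\[
\|\bu^*\|_2\|\vect\zeta\|_{0,\Omega_H}+\|\vect\zeta\|_{0,\Gamma_H}
\lesssim\big(H^{-1/2}H^2+H^{3/2}\big)|\bu|_2\lesssim H .
\]
We conclude that $\|\bPhi_h-\bu_h\|_{0,\Omega_H}\lesssim H$. Finally,
\[
\|\bPhi_h-\bu\|_{0,\Omega_H}\le\|\vect\zeta\|_0+\|I_h\bz\|_0\lesssim H^{3/2},
\]
and $\|\bu\|_{0,\Omega\triangle\Omega_H}\lesssim H$ by \eqref{strip}. This
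proves both estimates of the theorem.\qed

\section{Examples}

\subsection{Equally spaced vertices on a plane curve}
Here the friction takes the form announced in the introduction.

\begin{corollary}\label{plane}
Under the assumptions of Theorem~\ref{main}, let $d=2$, let $\Gamma$ be
connected, and let the vertices divide $\Gamma$ into arcs of length $H$. Then
$\|S_h-S(\beta I)\|\le CH$, with $\beta$ given by \eqref{law}.
\end{corollary}

\begin{proof}
Choose $Hk_e$ to be the hat functions in arclength, so that $\sum_eHk_e=1$. On
the support of $k_e$ we have $\theta_e=\kappa H+O(H^2)$ and
$P\m_e\otimes P\m_e=(1+O(H^2))P$. Since $x\mapsto x\tanh(Lx/\pi)$ is Lipschitz
uniformly in $L$, it follows that $P\beta_LP=\beta P+O(H)$. Apply
Theorem~\ref{main} and Lemma~\ref{dep}.
\end{proof}

\subsection{Regular polygons and the discrete Korn inequality}
Let $\Omega$ be the unit disc and $\Omega_H$ the inscribed regular $n$-gon, with
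$H=2\pi/n$. The friction \eqref{law} is then the constant
\[
b=2\tanh(2L/n).
\]
To give an idea of the scales, for $n=64$ this expression reaches half of its
limiting value only at $h/H\approx2\cdot10^{-8}$.

On every polygon, the tangential $H^1$ fields satisfy
$|\bv|_1^2\le2\|\eps(\bv)\|_0^2$; see Bauer and Pauly \cite{BP}. The discrete
counterpart
\begin{equation}\label{dkorn}
|\bv|_{1,h}^2\le C_K\big(\|\eps(\bv)\|_{0,\Th}^2+|\bv|_*^2\big)
\qquad\forall\,\bv\in\Vh
\end{equation}
is proved in \cite{ABMXZ} on each fixed polygon, with $C_K$ independent of $h$.
It does not inherit the uniformity with respect to the polygon.

\begin{corollary}
On the regular $n$-gon, with $n$ large and a mesh satisfying {\rm(M)}, any
constant in \eqref{dkorn} satisfies
\[
1+C_K\ge\frac{c\,n}{1+\log(H/h)},
\]
with $c>0$ independent of $n$ and $h$.
\end{corollary}

\begin{proof}
Take $\eta=1$. Testing with the rigid rotation $(-x_2,x_1)$ shows that
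$\|S(bI)\|\ge(1+4b)^{-1}$. As $b\le\min\{2,4L/n\}$, Corollary~\ref{plane} gives
$\|S_h\|^{-1}\le1+C(1+L)/n$. Hence there is a nonzero $\bv\in\Vh$ with
\[
\|\eps(\bv)\|_{0,\Th}^2+|\bv|_*^2\lesssim a_h(\bv,\bv)-\|\bv\|_0^2
\lesssim\frac{1+L}n\,\|\bv\|_0^2 .
\]
On the disc we have $\|\bw\|_1\lesssim|\bw|_1+\|\bw\cdot\n\|_{0,\Gamma}$.
Arguing as in Lemma~\ref{stab}, we obtain
$\|\bv\|_0\lesssim|\bv|_{1,h}+|\bv|_*$ uniformly in $n$. Together with
\eqref{dkorn}, this gives $1\lesssim(1+C_K)(1+L)/n$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{pen}}\label{app}

We omit the index of $\m_e$. The expression to be estimated is $J_3+J_4$, where
\[
J_3=c_eb_e^0\int_e(\bv-\hv)\cdot\m,\qquad
J_4=2|\theta_e|\int_e\big(\bPhi_h\cdot\m-c_eU(0)\big)(\bv\cdot\m).
\]
We have $|c_eb_e^0|\lesssim HN_e$, and all elements within distance $O(h)$ of
$e$ have diameter $\simeq h$.

We begin with $J_3$. The sector at a point of $e'$ is connected and meets a
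bounded number of elements. So at that point $|\bv-\hv|$ is at most $Ch$ times
the sum of $D\bv$ over those elements. Integrating along $e'$ and using
\eqref{loc2},
\[
H\int_{e'}|\bv-\hv|\lesssim\frac Hh\int_{\omega_e\cap\{r\lesssim h\}}D\bv
\lesssim\E_e(\bv).
\]
On $e\setminus e'$ we have $\hv=\ov$, and inverse inequalities give
\[
|\bv-\ov|\le|\bv-\tv|+|\tv-\ov|
\lesssim(H/h)^{4/5}\big(H\|D\bv\|_{[5/3]}+\|\tv-\ov\|_{[15/4]}\big).
\]
By \eqref{ends} and \eqref{loc1},
$H\int_{e\setminus e'}|\bv-\ov|\lesssim\E_e(\bv)$. Thus
$|J_3|\lesssim N_e\E_e(\bv)$.

For $J_4$ we claim that, on every element $T$ touching $e$,
\begin{equation}\label{core}
|\bPhi_h\cdot\m-c_eU(0)|\lesssim N_e|\mu|U(0)+h\av_Tg_e .
\end{equation}
Suppose first that $T\subset\{r_e\le R_e\}$. Then
$\bPhi=(\bu\cdot\bt_e)\bt_e+c_e\bw_e$ on $T$. As $I_h$ preserves constants and
$\bt_e\cdot\m=0$, the first term contributes $O(h\av_T|\nabla\bu|)$. For the
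second, \eqref{wb} and $|U'|\le|\mu|U$ give
\[
|\bw_e-U(0)\m|+r|\nabla\bw_e|\lesssim|\mu|U(0)(h/r)^{1/10}\quad\text{on }T,
\]
and \eqref{core} follows from \eqref{interp}. If $T$ is not contained in
$\{r_e\le R_e\}$, then $\rho\lesssim h$ on $T$, and so
$hg_e\gtrsim HN_e(H/h)^{1/10}$ there. The left side of \eqref{core} is at most
\[
|I_h\bz|+|I_h(\bu-\bu(x_e))|+|c_e|\,|1-U(0)|
\lesssim HN_e(H/h)^{1/10}+h\av_Tg_e,
\]
by \eqref{interp}, Lemma~\ref{point} and \eqref{U}. This proves the claim.

The elements touching $e$ fill a set of measure $O((h/H)^2H^d)$. By
\eqref{ints} and H\"older's inequality, the $L^2$ norm of $g_e$ on this set is
$O((h/H)^{1/5}H^{d/2}N_e)$. Hence \eqref{core} implies
\[
\|\bPhi_h\cdot\m-c_eU(0)\|_{0,e}\lesssim
N_eH^{d/2-1}\big(|\mu|U(0)+H\exp(-L/5)\big).
\]
Using $|\theta_e|\simeq|\mu|\lesssim H$, together with \eqref{log} and
\eqref{decay}, we arrive at
\[
|J_4|\lesssim N_eH^{d/2-1}\big(\mu^2U(0)+H^2\exp(-L/5)\big)
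(H^{-1/2}+L^{1/2})\|\bv\|_e\lesssim N_eH^{(d+1)/2}\|\bv\|_e .
\]
This completes the proof.\qed

\end{document}
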